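# How deep can a reversible net be: A sharp threshold, with implications for dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Liang and Ma associate a generative model with a random ReLU net by running the net backwards with dropout noise. For one layer, they prove that the forward pass recovers the sparse hidden vector with high probability. They give weaker statements for two and three layers, and conjecture a high-probability bound at every constant depth.

We prove such a bound, allow the depth to grow, and determine exactly how fast the layers must expand. There is an explicit constant $\kappa(\rho)$, depending on the density $\rho$ of the layers, with two properties. (i) If the sparsity parameters grow towards the input by a factor above $\kappa(\rho)$ per layer, the top layer is recovered up to scale at the single-layer rate, with a constant independent of depth. This rate is optimal for the net, including its logarithm. (ii) If the factor is below $\kappa(\rho)$, the error grows exponentially with depth until it is of constant order, whatever offset each layer uses. Dropping half the units in the forward pass exactly doubles the threshold.

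## 1 Introduction

A feedforward net is easier to interpret when it is the inference procedure of a generative model. Arora, Liang and Ma (2015), henceforth ALM, split this goal in two. **Property (a)** asks for a distribution of the input $x$ given the top hidden layer $h$. **Property (b)** asks for a proof that the net computes $h$ from $x$. Their *shadow distribution* supplies (a): apply the transposed weights and a ReLU, keep a random set of about $k_j$ of the $n_j$ units in layer $j$, and repeat down to the input.

For Gaussian weights and one layer, their Theorem 2.3 establishes (b) with relative squared error $\widetilde O(k_1/k_0)$. It assumes that $k_1<k_0<k_1^2$ and that $h$ has no dominant coordinate. For two layers they state a bound in expectation, and for three they sketch an argument under a further sparsity condition. The obstacle to going deeper is that every matrix is used twice, once in each direction.

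This paper establishes (b) at depth $\ell$, with high probability and with error
$$O\!\left(\frac{k_\ell\log(en_\ell/k_\ell)}{k_{\ell-1}}\right)$$
after rescaling the output (Theorem 3.1). The condition on the architecture is $k_{j-1}\ge(1+\eta)\kappa(\rho)k_j$ at the intermediate layers, for any fixed $\eta>0$. Here $\kappa(\rho)\sim\kappa_*\log(1/\rho)$ for small $\rho$, with $\kappa_*\approx2.3$.

With offsets fixed in advance, as in ALM, the theorem covers depths up to $c\log k_{\ell-1}$, and all depths when the ratios are polylogarithmic. With offsets proportional to the norm of the incoming layer, it covers all depths down to the threshold. Theorem 3.2 shows that neither the rate nor the constant $\kappa(\rho)$ can be improved, even by tuning the offsets to the weights and the input.

### 1.1 Related Work and Notation

The closest later work is Li and Nguyen (2019); see also Yang (2019). They derive exact scalar recursions for dense weight-tied autoencoders, at fixed depth and with proportionally growing widths, and study phase transitions of these recursions. They handle the reuse of weights by Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), and we borrow this idea. What we add is a finite-size analysis that is uniform in depth and density, and the optimal threshold over all offsets.

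For one layer, the rate above is familiar from linear estimation followed by a sparse projection (Plan, Vershynin and Yudovina, 2017). Our top offset is the classical soft threshold of Donoho and Johnstone (1994). Gilbert et al. (2017) explain the invertibility of random convolutional layers through compressed sensing. Papyan, Romano and Elad (2017) analyze the forward pass in a linear multilayer sparse model under coherence assumptions, with bounds that deteriorate from layer to layer.

Other work inverts random ReLU nets with stronger decoders: descent methods (Hand and Voroninski, 2018), layerwise linear systems (Lei et al., 2019), or arbitrary maps (Matzberger and Prochno, 2026). Those results do not give Property (b). Our lower bound adapts the counting of linear pieces used by Bora et al. (2017).

**Notation.** Let $r(t)=\max(t,0)$, and let $\odot$ be the entrywise product. A scalar added to a vector is added to every entry. For $g\sim\mathcal N(0,1)$, put $\bar\Phi(t)=\Pr[g>t]$ and $\psi(t)=\mathbb E\,r(g-t)^2$. We write $A=(1\pm\epsilon)B$ for $|A-B|\le\epsilon|B|$. The positive constants $c,C$ may change from line to line. They depend only on $\eta$ in results that involve $\eta$, and are absolute otherwise.

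## 2 Single layer generative model

Let $u$ be the direction of a layer and $W$ the Gaussian matrix below it. Up to scale, the next layer of the generative model is
$$v=\xi\odot r(g),\qquad g=Wu,$$
where $\xi$ has $n$ independent Bernoulli$(\rho)$ entries. We call $\rho$ the *density* and $k=\rho n$ the *sparsity* of the layer. In the forward pass each unit is kept with probability $q\in[1/2,1]$. Thus $q=1$ is the plain net and $q=1/2$ is standard dropout.

### 2.1 Why one number per layer is enough

This subsection motivates the definitions. Suppose the forward pass has produced an estimate $y$ of $v$. Then $W^Ty/\|y\|$ looks like $mu$ plus standard Gaussian noise, where $m=\langle g,y\rangle/\|y\|$. So the layers above are affected by the errors in $y$ only through $m$ and an overall scale.

To see how $m$ changes across a layer, consider a unit with independent $g,z\sim\mathcal N(0,1)$, $\xi\sim\mathrm{Bernoulli}(\rho)$ and $\omega\sim\mathrm{Bernoulli}(q)$. Put
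$$v=\xi\, r(g),\qquad F=\omega\, r(av+z-\lambda).$$
Here $a$ is the signal strength and $-\lambda$ is the offset, both in units of the noise.

A *layer* consists of $n$ independent units. We use the letters $g,z,\xi,\omega,v$ for the resulting vectors too; inside $\mathbb E$ and $\Pr$ they refer to one unit. Let $f=f(a,\lambda)$ be the vector of the values $F$, and put
$$m(a,\lambda)=\langle g,f\rangle/\|f\|,$$
with $m=0$ if $f=0$. For $a\ge0$ define
$$p(a,\lambda)=\Pr[a|g|+z>\lambda],\qquad Q_\rho(a,\lambda)=\mathbb E\,r(a|g|+z-\lambda)^2+\Big(\frac2\rho-1\Big)\psi(\lambda),\qquad \Gamma_\rho=\frac{ap}{\sqrt{Q_\rho}}.$$
Gaussian integration by parts in $g$, and conditioning on whether $v>0$, give
$$n\,\mathbb E[gF]=\frac{qk}2\,ap,\qquad n\,\mathbb E F^2=\frac{qk}2\,Q_\rho. \tag{1}$$

The outgoing value of $m$ should therefore be about $\sqrt{qk/2}\,\Gamma_\rho$. The incoming value is about $a\|v\|\approx a\sqrt{k/2}$. So $m^2$ is multiplied by about $qp^2/Q_\rho$, which leads to the definition
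$$\boxed{\ \kappa(\rho)=\inf_{a>0,\ \lambda\in\mathbb R}\ \frac{Q_\rho(a,\lambda)}{p(a,\lambda)^2}\ }$$

### 2.2 Formal statements for one layer

The following three lemmas are proved in Appendices A and B.

**Lemma 2.1 (The threshold).**

1. $\Gamma_\rho(a,\lambda)\le\min\{1,a/\sqrt{\kappa(\rho)}\}$, and $\Gamma_\rho(a,\lambda)$ is nondecreasing in $a$ and in $\rho$.
2. $\kappa$ is nonincreasing and $2\le\kappa(\rho)\le4/\rho$. As $\rho\to0$,
$$\kappa(\rho)\sim\kappa_*\log(1/\rho),\qquad \kappa_*=\min_{t>0}\frac{\psi(t)}{t^2\,\bar\Phi(t)^2}.$$
3. For every $\eta\in(0,1]$ there is $B\ge2$ with the following property. For every $\rho\in(0,1]$, some pair $(a_*,\lambda_*)$ satisfies $Q_\rho/p^2\le(1+\eta/2)\kappa(\rho)$ and
$$p(a_*,\lambda_*)\ge 1/B,\qquad \lambda_*\ge-B,\qquad 1+|\lambda_*|\le Ba_*,\qquad \bar\Phi(\lambda_*-|\lambda_*|/B)\le B\rho .$$

**Lemma 2.2 (A good offset).** Fix $\eta$, $\rho$ and the pair $(a_*,\lambda_*)$ above. Take a layer of density $\rho'\ge\rho$ and sparsity $k$. Let $a\ge a_*$ and $0<\delta\le c$, and put $\Gamma=\Gamma_{\rho'}(a,\lambda_*)$. Then $\Gamma\ge c$, and with probability at least $1-Ce^{-c\delta^2k}$ the following hold.

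1. $\|v\|=(1\pm C\delta)\sqrt{k/2}$.
2. $m(a',\lambda_*)\ge(1-C\delta)\sqrt{qk/2}\,\Gamma$ for all $a'\ge a$.
3. For all $\epsilon\le c$, $a'=(1\pm\epsilon)a$ and $\lambda'=(1\pm\epsilon)\lambda_*$, with $\epsilon'=C(\delta+\epsilon a_*/a)$,
$$m(a',\lambda')=(1\pm\epsilon')\sqrt{qk/2}\,\Gamma,\qquad \langle g,f(a',\lambda')\rangle=(1\pm\epsilon')\frac{qk}2\,a'\,p(a,\lambda_*).$$

**Lemma 2.3 (No offset does better).** Let $N\ge\max(n,2)$, $d\ge1$, $D\ge Cd\log N$ and $\Delta=CD\log N$. Let $Z$ be an $n\times d$ standard Gaussian matrix independent of $g,\xi,\omega$. With probability at least $1-e^{-cD}$ the following holds. If $\|g\|_\infty\le6\sqrt{\log N}$, then for all $a,\lambda\in\mathbb R$ and all noise vectors $z=Zw$ with $\|w\|=1$,
$$m(a,\lambda)\le\sqrt{qk/2}\;\Gamma_\rho(r(a),\lambda)+\Delta .$$

## 3 Full multilayer model

Layer $j\in\{0,\dots,\ell\}$ has width $n_j$, sparsity $1\le k_j\le n_j$ and density $\rho_j=k_j/n_j$. Put
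$$N=\sum_j n_j,\qquad K=k_\ell\log(en_\ell/k_\ell).$$
The matrices $W_j\in\mathbb R^{n_j\times n_{j+1}}$ have $\mathcal N(0,1)$ entries. The masks $\xi_j$ and $\omega_j$ have Bernoulli$(\rho_j)$ and Bernoulli$(q)$ entries. All these entries are independent.

The top layer $h^{(\ell)}=h$ is a nonnegative unit vector with at most $k_\ell$ nonzero entries. ALM's generative model is
$$h^{(j)}=\xi_j\odot r\Big(\frac2{k_j}W_jh^{(j+1)}\Big),\qquad x=h^{(0)}.$$
Their feedforward net starts from $\tilde h^{(0)}=x$ and computes
$$y^{(j)}=q^{-1}\omega_j\odot\tilde h^{(j)},\qquad \tilde h^{(j+1)}=r\big(W_j^Ty^{(j)}+b_{j+1}\big),$$
with one scalar offset per layer. We call the offsets *fixed* if they are deterministic numbers. We call them *normalized* if each $b_{j+1}$ is a deterministic multiple of $\|y^{(j)}\|$.

Thresholding shrinks the signal, so we measure the error up to one overall scale:
$$\mathrm{err}=\min_{\gamma\ge0}\|\gamma\tilde h^{(\ell)}-h\|^2 .$$

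**Theorem 3.1 (Reversibility and Dropout Robustness at every depth).** Let $\eta,\rho\in(0,1]$ and $\ell\ge1$. Suppose that
$$\rho_j\ge\rho\quad\text{and}\quad k_{j-1}\ge(1+\eta)\,\frac{\kappa(\rho)}q\,k_j\qquad(1\le j<\ell). \tag{2}$$
Put $\sigma=\sum_{j=1}^{\ell-1}\sqrt{\kappa(\rho)k_j/k_{j-1}}$ and $\Lambda=Ce^{C\sigma}$.

(i) There are fixed offsets and a number $\beta\in(0,1]$ with $1-\beta\le C\sigma$ such that the following holds. For every $h$ and every $1\le s\le k_{\ell-1}/\Lambda$, with probability at least $1-Ce^{-s}$,
$$\mathrm{err}\le C\,\frac{K+s}{k_{\ell-1}}\qquad\text{and}\qquad\|\beta^{-1}\tilde h^{(\ell)}-h\|^2\le C\,\frac{K+\Lambda s}{k_{\ell-1}} .$$

(ii) There are normalized offsets such that, for every $h$ and every $s\ge1$, the first of these bounds holds with probability at least $1-Ce^{-s}$.

The constant $C$ depends only on $\eta$.

For $\ell=1$, condition (2) is empty and $\beta=1$. This gives ALM's Theorems 2.3 and 2.4 without their restrictions on $k_0$ and $\|h\|_\infty$.

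In general $\sigma\le\ell-1$. So $\Lambda$ is a constant at constant depth, and (i) with $s=C\log N$ gives the conjectured high-probability bound, up to the known scale $\beta$. Moreover, (2) forces $\ell\le1+\log_2N$, and we may take $\rho\ge1/N$. Hence $\Lambda$ is bounded at *every* depth once the ratios $k_{j-1}/k_j$ exceed $\log^3N$.

The probability is over weights and masks. If $h$ is drawn independently from any distribution, Markov's inequality gives the corresponding statement for most weights.

**Theorem 3.2 (Optimality).** Take any architecture in which $k_\ell\le n_\ell/2$ is even and every $k_j\ge C\ell^4\log^4N$. Let $h=h^\circ/\|h^\circ\|$, where $h^\circ$ has $k_\ell/2$ entries equal to $1$, has $k_\ell/2$ entries equal to $2$, and is zero elsewhere. With probability at least $1-N^{-10}$, simultaneously for all $(b_1,\dots,b_\ell)\in\mathbb R^\ell$,
$$\mathrm{err}\ge c\,\min\left\{1,\ \max_{0\le j<\ell}\ \frac K{k_j}\prod_{i=j+1}^{\ell-1}\frac{\kappa(\rho_i)}q\right\}. \tag{3}$$
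For any one choice of fixed or normalized offsets, it suffices that every $k_j\ge C\log^4N$.

The term $j=\ell-1$ shows that the rate in Theorem 3.1 is optimal. The term $j=0$ gives the threshold. Suppose the intermediate layers have density $\rho$ and a common ratio $R=k_{j-1}/k_j$.

- If $R\ge(1+\eta)\kappa(\rho)/q$, the optimal error has order $\min\{1,K/k_{\ell-1}\}$ at every depth.
- If $R<\kappa(\rho)/q$, the error is at least $c\min\{1,(\kappa(\rho)/(qR))^{\ell-1}K/k_{\ell-1}\}$.

In particular, the critical ratio is $\kappa(\rho)$ for the plain net and $2\kappa(\rho)$ under standard dropout.

Some condition beyond monotone sparsities is needed already for two layers.

**Proposition 3.3.** There are arbitrarily large architectures with $\ell=2$, $q=1$, $n_2=2k_2$, $k_2<k_1<k_0<k_2^2$ and $k_2/k_1\le N^{-c}$ for which the following holds. For the $h$ of Theorem 3.2, with probability at least $1-N^{-10}$, we have $\mathrm{err}\ge c$ for all $b_1,b_2$.

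So ALM's Theorem 3.1, read with one offset per layer, requires an additional hypothesis such as (2).

### 3.1 Separating the two passes

We construct the weights as follows. Take independent standard Gaussian vectors $g_j\in\mathbb R^{n_j}$ and matrices $G_j\in\mathbb R^{n_j\times n_{j+1}}$, independent of the masks. Set $u_\ell=h$, $v_j=\xi_j\odot r(g_j)$ and $u_j=v_j/\|v_j\|$. Here and below, the direction of a zero vector means a fixed unit vector. Define
$$W_j=g_ju_{j+1}^T+G_j(I-u_{j+1}u_{j+1}^T).$$
Given the masks and $(g_i,G_i)_{i>j}$, the matrix $W_j$ is standard Gaussian. So the weights and masks have the required joint law. Also
$$h^{(j)}=\frac2{k_j}\|h^{(j+1)}\|\,v_j. \tag{4}$$

Put $\nu_j=\|y^{(j)}\|$ and $m_j=\langle g_j,y^{(j)}\rangle/\nu_j$, with $m_j=0$ if $\nu_j=0$. For $j\ge1$ put
$$z_j=G_{j-1}^Ty^{(j-1)}/\nu_{j-1},\qquad\zeta_j=\langle z_j,u_j\rangle,\qquad\lambda_j=-b_j/\nu_{j-1}.$$
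Then $W_{j-1}^Ty^{(j-1)}=\nu_{j-1}[(m_{j-1}-\zeta_j)u_j+z_j]$.

Let $f_j$ be the vector $f$ of Section 2, built from $g_j,\xi_j,\omega_j,z_j$. Whenever the denominators are nonzero, we have the exact identities $m_0=\|\omega_0\odot v_0\|$ and
$$y^{(j)}=q^{-1}\nu_{j-1}f_j(a_j,\lambda_j),\qquad a_j=\frac{m_{j-1}-\zeta_j}{\|v_j\|}\qquad(1\le j<\ell), \tag{5}$$
$$\tilde h^{(\ell)}=\nu_{\ell-1}\,r(\mu h+z_\ell-\lambda_\ell),\qquad\mu=m_{\ell-1}-\zeta_\ell. \tag{6}$$

Let $\mathcal F_j$ be generated by all the $g_i,\xi_i,\omega_i$ and by $G_0,\dots,G_{j-1}$. For fixed or normalized offsets, $y^{(j-1)}$ is $\mathcal F_{j-1}$-measurable, while $G_{j-1}$ is independent of $\mathcal F_{j-1}$. Hence $z_j$ is standard Gaussian and independent of $\mathcal F_{j-1}$. So $\zeta_j\sim\mathcal N(0,1)$, and $(g_j,z_j,\xi_j,\omega_j)$ is a layer in the sense of Section 2.

The parameters $a_j,\lambda_j$ do depend on that layer. This is why Lemmas 2.2 and 2.3 are uniform in them.

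### 3.2 Proof of Theorem 3.1

Let $(a_*,\lambda_*)$ be the pair of Lemma 2.1(3). Put $\Gamma_*=\Gamma_\rho(a_*,\lambda_*)\in[c,1]$ and $\tau=\sqrt{2\log(en_\ell/k_\ell)}$. Condition (2) gives, for $1\le j<\ell$,
$$k_{j-1}\ge2k_j,\qquad \sqrt{qk_{j-1}/k_j}\;\Gamma_*\ge\sqrt{\frac{1+\eta}{1+\eta/2}}\;a_*. \tag{7}$$
By Bernstein's inequality, $\|\omega_0\odot v_0\|=(1\pm C\delta)\sqrt{qk_0/2}$ with probability at least $1-2e^{-c\delta^2k_0}$.

We may assume $s\le ck_{\ell-1}$. In (i) this follows from the hypothesis, and in (ii) the claim is otherwise trivial because $\mathrm{err}\le1$.

**The top layer.** Let $S$ be the support of $h$, and write $z=z_\ell$. If $\mu\ge0$ and $\lambda_\ell\in[\tau,3\tau]$, then
$$\|r(\mu h+z-\lambda_\ell)-\mu h\|\le\|z_S\|+3\tau\sqrt{k_\ell}+\|r(z-\tau)\|.$$
We have $\mathbb E\|r(z-\tau)\|^2=n_\ell\psi(\tau)\le n_\ell e^{-\tau^2/2}\le k_\ell$. By Gaussian concentration, with probability at least $1-Ce^{-s}$, the right side is at most $C\sqrt{K+s}$ and $|\zeta_\ell|\le\sqrt{2s}$. On this event, (6) shows that
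$$m_{\ell-1}\ge c\sqrt{k_{\ell-1}}\ \text{ and }\ \lambda_\ell\in[\tau,3\tau]\quad\Longrightarrow\quad\Big\|\frac{\tilde h^{(\ell)}}{\nu_{\ell-1}\mu}-h\Big\|^2\le C\,\frac{K+s}{k_{\ell-1}}. \tag{8}$$

**Normalized offsets.** Choose them so that $\lambda_j=\lambda_*$ for $j<\ell$ and $\lambda_\ell=2\tau$. Let $\delta$ be a small constant. At each intermediate layer, apply Lemma 2.2 with $a=a_*$, and require also that $|\zeta_j|\le\delta\sqrt{k_j}$. Including the event for layer $0$, the total failure probability is at most $\sum_{j<\ell}Ce^{-ck_j}\le Ce^{-s}$.

We claim that
$$m_j\ge(1-C\delta)\sqrt{qk_j/2}\;\Gamma_*\qquad(0\le j<\ell).$$
This holds for $j=0$ because $\Gamma_*\le1$. If it holds for $j-1$, then (5) and (7) give $a_j\ge a_*$, provided $\delta$ is small in terms of $\eta$. Lemma 2.2(2) then gives the claim for $j$, with a constant that does not depend on the previous layers. Now (8) proves (ii).

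**Fixed offsets.** We also track the amplitude $A_j=\nu_jm_j=\langle g_j,y^{(j)}\rangle$. Define deterministic predictions by
$$\bar m_0=\sqrt{qk_0/2},\qquad\bar A_0=\prod_{j=1}^{\ell-1}\sqrt{2/k_j},$$
and, for $1\le j<\ell$,
$$\bar a_j=\frac{\bar m_{j-1}}{\sqrt{k_j/2}},\qquad \bar m_j=\sqrt{qk_j/2}\;\Gamma_{\rho_j}(\bar a_j,\lambda_*),\qquad\bar A_j=\bar A_{j-1}\sqrt{k_j/2}\;p(\bar a_j,\lambda_*).$$
Take
$$b_j=-\lambda_*\frac{\bar A_{j-1}}{\bar m_{j-1}}\quad(j<\ell),\qquad b_\ell=-2\tau\,\frac{\bar A_{\ell-1}}{\bar m_{\ell-1}},\qquad\beta=\bar A_{\ell-1}=\prod_{j=1}^{\ell-1}p(\bar a_j,\lambda_*).$$

By (7), monotonicity of $\Gamma$ and induction, $\bar a_j\ge a_*$ and $\bar m_j\ge\sqrt{qk_j/2}\,\Gamma_*$. Hence $\bar a_j\ge c\sqrt{k_{j-1}/k_j}$. Since $\Gamma_*\le1$, we have $a_*^2\le2\kappa(\rho)$. Therefore $\sum_ja_*/\bar a_j\le C\sigma$. The density of $|g|$ is at most $1$, so
$$1-p(a,\lambda_*)\le\mathbb E\,r(\lambda_*-z)/a\le(1+|\lambda_*|)/a\le Ba_*/a.$$
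This proves $1-\beta\le C\sigma$.

Put $\delta_j=C\sqrt{(s+\ell-j)/k_j}$. By (7), $\sum_{j<\ell}\delta_j\le C\sqrt{s/k_{\ell-1}}$. At each intermediate layer, apply Lemma 2.2 with $a=\bar a_j$ and $\delta=\delta_j$, and require $|\zeta_j|\le\delta_j\sqrt{k_j}$. Use $\delta_0$ at layer $0$. The total failure probability is at most $Ce^{-s}$. Let
$$\epsilon_j=\max\{|\log(m_j/\bar m_j)|,\ |\log(A_j/\bar A_j)|\}.$$
By (4),
$$A_0=\frac{2\|\omega_0\odot v_0\|^2}{qk_0}\prod_{j=1}^{\ell-1}\frac{2\|v_j\|}{k_j},$$
so $\epsilon_0\le C\sum_j\delta_j$.

As long as $\epsilon_{j-1}$ is below a small constant, (5) gives
$$a_j=(1\pm C(\epsilon_{j-1}+\delta_j))\bar a_j,\qquad\lambda_j=(1\pm C\epsilon_{j-1})\lambda_*,\qquad \nu_{j-1}a_j=(1\pm C\delta_j)\frac{A_{j-1}}{\sqrt{k_j/2}}.$$
Since $A_j=q^{-1}\nu_{j-1}\langle g_j,f_j(a_j,\lambda_j)\rangle$, Lemma 2.2(3) yields
$$\epsilon_j\le(1+Ca_*/\bar a_j)\,\epsilon_{j-1}+C\delta_j.$$
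It follows that $\epsilon_j\le Ce^{C\sigma}\sqrt{s/k_{\ell-1}}$. If the constants in $\Lambda$ are large enough, this is small enough for the induction to continue to $j=\ell-1$ and for both hypotheses of (8) to hold.

So (8) gives the first bound in (i). The second follows from (8) and
$$\nu_{\ell-1}\mu=A_{\ell-1}(1-\zeta_\ell/m_{\ell-1})=\big(1\pm C\sqrt{\Lambda s/k_{\ell-1}}\big)\beta.\qquad∎$$

*Remark.* The proof also gives an entrywise bound. Take $\tau=\sqrt{2(s+\log n_\ell)}$ instead, so that $\|z_\ell\|_\infty\le\tau$ with probability at least $1-2e^{-s}$. By (6), the output then vanishes outside the support of $h$. After division by $\nu_{\ell-1}\mu$, every entry has error at most $4\tau/\mu\le C\sqrt{(s+\log n_\ell)/k_{\ell-1}}$.

### 3.3 Proofs of Theorem 3.2 and Proposition 3.3

*Proof of Theorem 3.2.* Put $D=C\ell^2\log N$, and let $\Delta$ be as in Lemma 2.3. By hypothesis, $\Delta^2$ is at most a small constant times every $k_j$.

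**Covering all offsets.** Fix $1\le j\le\ell$ and let $b_1,\dots,b_{j-1}$ vary. Once the sets of active units below a layer are specified, its preactivations are affine functions of at most $\ell-1$ variables. By Sauer's lemma, that layer has at most $(N+1)^\ell$ possible active sets. Once all active sets are specified, $y^{(j-1)}$ is affine in the same variables. So all possible $y^{(j-1)}$ lie in a union of $(N+1)^{\ell^2}$ subspaces of dimension $d=\min(\ell,n_{j-1})$, and these subspaces are determined by $\mathcal F_{j-1}$.

Let $V$ be an $\mathcal F_{j-1}$-measurable orthonormal basis of one of them. Then $Z=G_{j-1}^TV$ is standard Gaussian and independent of $\mathcal F_{j-1}$. For nonzero $y^{(j-1)}$ in this subspace, $z_j=Zw$ with $\|w\|=1$. Also $|\zeta_j|\le\|Z^Tu_j\|$, which is at most $\Delta$ except with probability $e^{-cD}$.

Take a union bound over layers and subspaces. With probability at least $1-N^{-11}$, the conclusion of Lemma 2.3 holds at every intermediate layer for every subspace, all $|\zeta_j|\le\Delta$, and
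$$\|g_j\|_\infty\le6\sqrt{\log N},\qquad\big|\|v_j\|-\sqrt{k_j/2}\big|\le\Delta\qquad(0\le j<\ell).$$
The last bound comes from Bernstein's inequality. In particular every $v_j$ is nonzero, and $m_0\le\sqrt{k_0}$.

**Decay of the signal.** By (5), Lemma 2.3 and Lemma 2.1(1),
$$m_j\le\sqrt{qk_j/2}\,\min\Big\{1,\frac{r(a_j)}{\sqrt{\kappa(\rho_j)}}\Big\}+\Delta.$$
Using $\sqrt{k_j/2}\le\|v_j\|+\Delta$, we get
$$m_j\le\sqrt{k_j}\qquad\text{and}\qquad m_j\le\sqrt{q/\kappa(\rho_j)}\;r(m_{j-1})+3\Delta.$$
These bounds also hold if $y^{(j-1)}=0$. In that case $y^{(j)}$ is a nonnegative multiple of $\omega_j=\lim_{\lambda\to-\infty}f_j(0,\lambda)/|\lambda|$, so Lemma 2.3 gives $m_j\le\Delta$.

Since $q/\kappa\le1/2$, the additive errors sum geometrically. Therefore
$$\mu\le\min_{0\le j<\ell}\Big(k_j\prod_{i=j+1}^{\ell-1}\frac q{\kappa(\rho_i)}\Big)^{1/2}+C\Delta. \tag{9}$$

**The top layer.** If $y^{(\ell-1)}=0$, the output is a constant vector and $\mathrm{err}\ge1/2$. Otherwise we show that
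$$\mathrm{err}\ge c\min\{1,K/r(\mu)^2\}. \tag{10}$$
Together with (9) and $\Delta^2\le K$, this proves (3).

Write $z=z_\ell$. Let $S_0,S_1,S_2$ be the sets on which $h^\circ$ equals $0,1,2$. Choose $t$ with $\bar\Phi(t)=k_\ell/(2n_\ell)\le1/4$, so that $t\ge c\sqrt{\log(en_\ell/k_\ell)}$. Consider the five sets
$$\{i\in S_0:z_i>t\},\qquad\{i\in S_1:\pm z_i>0\},\qquad\{i\in S_2:\pm z_i>0\}.$$
For $z=Zw$ with $w$ fixed, each has expected size at least $k_\ell/4$. Apply Theorem C.1 to halfspaces and to the rows of $Z$ in each $S_i$, and take a union bound over the subspaces. With probability at least $1-N^{-11}$, all five sets have more than $k_\ell/100$ elements, whatever the offsets.

For $\gamma\ge0$ put $Y=\gamma(\mu h+z-\lambda_\ell)$, and define $\epsilon\ge0$ by $\|r(Y)-h^\circ\|^2=\epsilon^2k_\ell/100$. The corresponding relative squared error is $\epsilon^2/250$, so we may assume $\epsilon\le1/4$. At most $k_\ell/100$ coordinates have error above $\epsilon$. Hence each of the five sets contains a coordinate with error at most $\epsilon$.

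Choose such coordinates $i_0\in S_0$, $i_1\in S_1$, $i_2\in S_2$ with $z_{i_0}>t$ and $z_{i_1}<0<z_{i_2}$. The signal and the offset cancel in the second difference, so
$$\gamma t\le Y_{i_0}-2Y_{i_1}+Y_{i_2}\le4\epsilon.$$
Now choose $i_1,i_2$ with $z_{i_2}<0<z_{i_1}$ instead. Then
$$\gamma\mu/\|h^\circ\|\ge Y_{i_2}-Y_{i_1}\ge1-2\epsilon\ge1/2.$$
Thus $\mu>0$ and $\epsilon\ge t\|h^\circ\|/(8\mu)$, which proves (10).

For one choice of fixed or normalized offsets, $y^{(j-1)}$ lies on a single $\mathcal F_{j-1}$-measurable line. The same proof then applies with $d=1$ and $D=C\log N$. ∎

*Proof of Proposition 3.3.* For a large integer $k$, take
$$k_2=2k^2,\qquad n_2=2k_2,\qquad k_1=k^3,\qquad n_1=k^{30},\qquad k_0=n_0=2k^3.$$
Write $\rho=\rho_1=k^{-27}$. On the event of the preceding proof, $a_1\le2+o(1)$.

Let $0<a\le\sqrt8$, and apply inequality (12) of Appendix A. If $\lambda\le\sqrt{\log(1/\rho)}$, its first term is at least $\rho^{-1/2+o(1)}$. Otherwise its second term is at least $\rho^{-1/18+o(1)}$. So $\Gamma_\rho(a,\lambda)^2\le k^{-3/2+o(1)}$ uniformly in $a$ and $\lambda$.

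Lemma 2.3 now gives $r(\mu)^2\le k^{3/2+o(1)}\le K$, and (10) finishes the proof. ∎

## 4 Conclusions

Under Gaussian weights, the forward pass inverts the shadow distribution at every depth, provided the layers expand by a factor above $\kappa(\rho)/q$. The order of the error is then decided by the top two layers alone. No smaller expansion factor has this property.

Three questions remain. First, near the threshold and beyond depth $c\log k_{\ell-1}$, our guarantee uses normalized offsets, and we do not know whether fixed ones suffice there. Second, the lower bound allows one offset per layer, so it does not cover offsets tuned separately for each unit. Third, Section 3.1 relies on rotation invariance, so other random-like weights would need a different argument.

# Appendix

## A Auxiliary lemmas for the threshold

We use one identity repeatedly. Either $v=g$ or $v=0$, so
$$(v-g)F=(v-g)\,\omega\,r(z-\lambda). \tag{11}$$
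The right side does not depend on $a$. Its mean is nonnegative, by independence and $\mathbb E[v-g]\ge0$. The same holds with $F$ and $\omega r(z-\lambda)$ both truncated at a level $T\ge0$.

**Claim A.1.** In $L^2$ of a finite measure, let $v\ge0$ and $\phi_a=r(av+z)$. For any constant $H\ge0$, the function $a\mapsto(\langle v,\phi_a\rangle-H)/\|\phi_a\|$ is nondecreasing on every interval where $\phi_a\ne0$.

*Proof.* The function is locally Lipschitz. For almost every $a$, its derivative is $\|\phi_a\|^{-3}$ times
$$\|v\mathbf 1_{\phi_a>0}\|^2\|\phi_a\|^2-\langle v,\phi_a\rangle^2+H\langle v,\phi_a\rangle.$$
This is nonnegative by Cauchy–Schwarz. ∎

*Proof of Lemma 2.1.* **Part 1.** Take $q=1$. By (1) and (11),
$$\Gamma_\rho=\frac{\mathbb E[vF]-H}{\sqrt{\mathbb Ev^2\,\mathbb EF^2}},$$
where $H\ge0$ does not depend on $a$. So $\Gamma_\rho\le1$, and Claim A.1 gives monotonicity in $a$. The remaining assertions follow from the definitions, since $Q_\rho$ decreases in $\rho$.

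**Part 2.** Monotonicity of $\kappa$ follows from that of $Q_\rho$. Integration by parts in $z$ gives
$$p=\mathbb E[z\,r(a|g|+z-\lambda)]\le\mathbb E[r(z)\,r(a|g|+z-\lambda)]\le\sqrt{Q_\rho/2},$$
so $\kappa\ge2$. Taking $\lambda=0$ and $a\to0$ gives $\kappa\le4/\rho$.

Put $t=\lambda/\sqrt{1+a^2}$. Then $p\le2\bar\Phi(t)$. Pointwise,
$$r(a|g|+z-\lambda)^2+r(z-\lambda)^2\ge r(ag+z-\lambda)^2+r(-ag+z-\lambda)^2,$$
so $Q_\rho\ge2(1+a^2)\psi(t)$. Also $Q_\rho\ge\psi(\lambda)/\rho$. Therefore
$$\frac{Q_\rho}{p^2}\ge\max\left\{\frac{\psi(\lambda)}\rho,\ \frac{(1+a^2)\,\psi(t)}{2\,\bar\Phi(t)^2}\right\}. \tag{12}$$

Both $\psi(t)$ and $\bar\Phi(t)$ equal $e^{-(1+o(1))t^2/2}$ as $t\to\infty$. So the function defining $\kappa_*$ tends to infinity at both ends of $(0,\infty)$, and it has a minimizer $t_*$.

Fix $\epsilon\in(0,1)$. If $\lambda\le(1-\epsilon)\sqrt{2\log(1/\rho)}$, the first term of (12) is at least a positive power of $1/\rho$ for small $\rho$. Otherwise the second term is at least $\kappa_*\lambda^2/2\ge(1-\epsilon)^2\kappa_*\log(1/\rho)$.

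For the matching upper bound, take
$$\lambda=(1+\epsilon)\sqrt{2\log(1/\rho)},\qquad a=\lambda/t_*. \tag{13}$$
As $\rho\to0$, we have $\psi(\lambda)/\rho\to0$, $Q_\rho/a^2\to2\psi(t_*)$ and $p\to2\bar\Phi(t_*)$. Thus $Q_\rho/p^2\sim(1+\epsilon)^2\kappa_*\log(1/\rho)$.

**Part 3.** For $\rho\le\rho_0(\eta)$, use (13) with $\epsilon=\eta/10$. By the limits just computed, all the conditions hold for large $B$. The last one uses $(1+\epsilon)(1-1/B)\ge1$ and $\bar\Phi(t)\le e^{-t^2/2}$.

On $[\rho_0,1]$, the function $\rho\mapsto\log Q_\rho(a,\lambda)$ is Lipschitz uniformly in $(a,\lambda)$, and hence so is $\log\kappa$. Finitely many pairs therefore achieve the factor $1+\eta/2$ on this whole interval. Enlarge $B$ to accommodate them. ∎

## B Complete proofs for one layer

*Proof of Lemma 2.2.* Write $\lambda=\lambda_*$ and $f=f(a,\lambda)$. For one unit, let $I$ be the event that $\xi=1$ or $z>\lambda-|\lambda|/B$, and put
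$$U=\big(1+|g|+\xi|z|+r(z-\lambda)\big)\mathbf 1_I.$$
The event $I$ is independent of $g$ and has probability at most $(1+B)\rho'$. If $\lambda\ge0$, then $\bar\Phi(\lambda+t)\le B\rho\,e^{-t^2/2}$ for $t\ge0$. If $\lambda<0$, then $B\rho\ge1/2$ and $r(z-\lambda)\le|z|+B$. In either case
$$\mathbb E\,U^{2i}\le\rho'\,C^i\,i!\qquad(i\ge1).$$

Each of $v^2$, $gF/a$, $(v-g)F/a$, $F^2/a^2$ and $U^2$ is at most $CU^2$ in absolute value. By Bernstein's inequality, with the stated probability, all five sums over the layer are within $\delta k$ of their means. This gives part 1.

We have $p(a,\lambda)\ge1/B$ and $Q_{\rho'}\ge a^2p^2$. So (1) and the moment bound show that the means of $\langle g,f\rangle/a$ and $\|f\|^2/a^2$ lie in $[ck,Ck]$. Hence $\Gamma\ge c$, and both sums have relative error at most $C\delta$.

For part 2, put $H=\langle v-g,f\rangle$. By (11), $H$ is unchanged when $a$ is replaced by $a'$, and $H\ge-\delta ak$. Apply Claim A.1 with the constant $r(H)$ and counting measure on the units with $\omega=1$. For $f'=f(a',\lambda)$ it gives
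$$m(a',\lambda)\ge\frac{\langle v,f'\rangle-r(H)}{\|f'\|}\ge\frac{\langle v,f\rangle-r(H)}{\|f\|}\ge\frac{\langle g,f\rangle-\delta ak}{\|f\|}\ge(1-C\delta)\sqrt{qk/2}\;\Gamma.$$

For part 3, let $F'$ and $f'$ correspond to $(a',\lambda')$, with $\epsilon\le1/B$. Outside $I$, both $F$ and $F'$ vanish. On $I$ we have $|z-\lambda|\le U+|\lambda|$ and $U\ge1$. Since $F/a=\omega\,r(v+(z-\lambda)/a)$ and $1+|\lambda|\le Ba_*$,
$$\Big|\frac{F'}{a'}-\frac Fa\Big|\le C\epsilon\,\frac{|z-\lambda|+|\lambda|}a\,\mathbf 1_I\le C\epsilon\,\frac{a_*}a\,U.$$
The sum of $U^2$ over the layer is at most $Ck$. So replacing $f/a$ by $f'/a'$ changes the norm by at most $C\epsilon(a_*/a)\sqrt k$, and changes the inner product with $g$ by at most $C\epsilon(a_*/a)k$. Part 3 follows. ∎

*Proof of Lemma 2.3.* Apply Theorem C.1 to the points $(g_i,v_i,\omega_i,Z_i)\in\mathbb R^{d+3}$ and to intersections of at most three open halfspaces. By Sauer's lemma, this class has $\Pi(2n)\le(2n+1)^{3(d+4)}$. So with probability at least $1-e^{-cD}$, every set $\mathcal A$ in the class satisfies
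$$\big|\sqrt{\#\mathcal A}-\sqrt{n\Pr[\mathcal A]}\big|\le\sqrt D. \tag{14}$$
For all $a,\lambda,w$ and $t\ge0$, the class contains $\{F>t\}$ and its intersections with $\{\pm g>s\}$ and with $\{v>0\}$.

The rest of the proof is deterministic. Fix $a,\lambda,w$ with $f\ne0$. Put $M=6\sqrt{\log N}$ and $T=\|f\|_\infty$, and treat $T$ as a constant inside expectations. Note that $n\,\mathbb E[g^2\mathbf 1_{|g|>M}]\le1$.

**The numerator.** Since $\|g\|_\infty\le M$,
$$\langle g,f\rangle=\int_0^T\!\!\int_0^M\big(\#\{g>s,F>t\}-\#\{g<-s,F>t\}\big)\,ds\,dt.$$
For $t<T$ we have $\#\{F>t\}\ge1$. So by (14), each of the two counts is within $3D\sqrt{\#\{F>t\}}$ of its mean. If $f_{(1)}\ge f_{(2)}\ge\cdots$ are the sorted entries of $f$, then
$$\int_0^T\sqrt{\#\{F>t\}}\,dt=\sum_if_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\|f\|\sqrt{1+\log n}.$$
After replacing counts by means, extending the inner integral to infinity costs at most $T\le\|f\|$. Hence
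$$\langle g,f\rangle\le n\,\mathbb E[g\min(F,T)]+CD\log N\,\|f\|. \tag{15}$$

Integration by parts gives $\mathbb E[g\min(F,T)]=a\Pr[v>0,\ 0<F<T]$. This proves the lemma for $a\le0$. For $a>0$, it shows that this expectation is at most $\mathbb E[gF]$.

Assume $a>0$ from now on, and put $J=n\Pr[v>0,F>0]$. If $J\le16D$, the truncated form of (11) gives
$$n\,\mathbb E[g\min(F,T)]\le Tn\,\mathbb E[v\mathbf 1_{F>0}]\le(MJ+1)\|f\|,$$
and the lemma again follows from (15). So assume $J>16D$.

**The denominator.** The function $P(t)=\Pr[a|g|+z>t]$ is log-concave. Choose $\theta>0$ with $P(\lambda+\theta)=P(\lambda)/2$. Then $P(t+\theta)\le P(t)/2$ for all $t\ge\lambda$.

By log-concavity of $\bar\Phi$, for every $x\ge0$,
$$\bar\Phi(t+\theta-x)\ge\bar\Phi(t-x)\,\frac{\bar\Phi(t+\theta)}{\bar\Phi(t)}.$$
Averaging over $x=a|g|$ shows that $\bar\Phi(t+\theta)\le\bar\Phi(t)/2$ for $t\ge\lambda$ as well. Now $\Pr[F>t]$ is a positive combination of $P(\lambda+t)$ and $\bar\Phi(\lambda+t)$. Therefore
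$$\Pr[F>t+\theta]\le\tfrac12\Pr[F>t]\qquad(t\ge0).$$

With $T'=\theta\lceil\log_2N\rceil$, this gives $n\,\mathbb E\,r(F-T')^2\le C\theta^2$. By (14) and the triangle inequality in $L^2([0,T'],2t\,dt)$,
$$\sqrt{n\,\mathbb E\min(F,T')^2}\le\|f\|+T'\sqrt D.$$
Also by (14), $\#\{F>\theta\}\ge(\sqrt{J/2}-\sqrt D)^2\ge J/5$. Hence $\theta\le3\|f\|/\sqrt J$. Combining these three bounds,
$$\sqrt{n\,\mathbb EF^2}\le\Big(1+\frac{C\sqrt D\log N}{\sqrt J}\Big)\|f\|. \tag{16}$$

**Conclusion.** Put $\bar m=\sqrt{qk/2}\,\Gamma_\rho(a,\lambda)$. By (1), $n\,\mathbb E[gF]=\bar m\sqrt{n\,\mathbb EF^2}$. By (11) and Cauchy–Schwarz,
$$\bar m^2\le n\,\mathbb E[v^2\mathbf 1_{F>0}]\le M^2J+1.$$
So (16) gives $n\,\mathbb E[gF]\le(\bar m+CM\sqrt D\log N)\|f\|$. Since $M\le C\sqrt D$, inequality (15) completes the proof. ∎

## C Toolbox

**Theorem C.1 (Relative deviations).** Consider $n$ i.i.d. points and a class of sets with growth function $\Pi$. Let $\#\mathcal A$ be the number of points in $\mathcal A$. With probability at least $1-8\,\Pi(2n)e^{-D/4}$, every $\mathcal A$ in the class satisfies
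$$|\#\mathcal A-n\Pr[\mathcal A]|\le\sqrt{D\max\{\#\mathcal A,\,n\Pr[\mathcal A]\}},$$
and consequently $|\sqrt{\#\mathcal A}-\sqrt{n\Pr[\mathcal A]}|\le\sqrt D$.

This is the two-sided Vapnik–Chervonenkis bound. A full proof is in Section 3 of Cortes, Greenberg and Mohri (2013), with $\alpha=2$. We also use the following standard facts. For the first two, see Boucheron, Lugosi and Massart (2013).

- **Bernstein's inequality.** Let $X_1,\dots,X_n$ be i.i.d. with $\mathbb E|X_1|^i\le\rho A^i\,i!$ for all integers $i\ge2$, and let $k=\rho n$. For $0<\delta\le1$, their sum is within $\delta k$ of its mean except with probability $2e^{-c\delta^2k}$, where $c$ depends only on $A$.
- **Gaussian concentration.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2s}$ with probability at most $e^{-s}$.
- **Sauer's lemma.** A class of VC dimension $d$ has $\Pi(n)\le(n+1)^d$. Open halfspaces in $\mathbb R^d$ have VC dimension $d+1$, and those whose boundary contains the origin have VC dimension $d$.
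- **Log-concavity** (Prékopa, 1973). Convolutions and tail functions of log-concave densities are log-concave.
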